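\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\NV}{\mathsf{NV}}
\newcommand{\DP}{\Delta^{\mathbf{P}}}
\newcommand{\DH}{\Delta^{\mathbf{POP}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Partial Backorder Inventory System:\\ The Price of Hidden Backorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inventory system of Lim, Wei and Zhang (2024), in which unmet customers wait for a geometric time and the firm sees only its on-hand stock. We determine the optimal long-run loss of profit over all history-dependent policies, up to a constant factor that does not depend on the price, the holding cost, the customers' patience or the lead time. The result holds for log-concave demand that can take the values zero and one, and the factor is absolute for Poisson demand with mean at least one. The optimal loss is a newsvendor cost plus an explicit cost of information. It is attained, up to the same factor, by a base-stock policy, a constant-order policy or a new probing policy. Hidden backorders cost only a constant factor when customers are impatient, but not when they are patient. As the abandonment probability $\eps$ vanishes, the optimal loss has order $\eps$ with observed backorders and order $\eps^{2/3}$ with hidden backorders, while every $(s,q)$-policy loses at least order $\eps^{1/2}$.
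\end{abstract}

\section{\sf Introduction}

When a shelf is empty, some of the customers who wanted the product keep waiting and others give up. The firm often sees neither group. It finds out how many were waiting only when a delivery fails to sell out, and by then it holds stock that it did not need. An order therefore both serves demand and measures it.

Lim, Wei and Zhang \cite{LWZ} model this situation by letting each unmet customer stay for another period with probability $p$. They call the model the {\bf P}-system when backorders are observed, and the {\bf POP}-system when they are hidden. For the latter they propose the $(s,q)$-policy, which orders up to $s$ when there is stock and up to $s+q$ when there is none. They show that its profit, divided by the optimal profit, tends to one as the price $r$ grows.

If mean demand is $d$, the optimal profit in that limit is close to $rd$. Any policy that falls short of $rd$ by $o(r)$ therefore passes the same test. To tell policies apart, and to see what the missing information costs, one has to study the shortfall itself, which we call the {\it loss}. This leads to three questions:
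\begin{itemize}
\item[(i)] How does the optimal loss of the {\bf POP}-system depend on the price, the holding cost, the patience and the lead time?
\item[(ii)] Can simple policies come within a constant factor of it for all values of these parameters?
\item[(iii)] When is it worth observing the backorders?
\end{itemize}

\subsection{\sf Main Results and Our Approach}

Let $h$ be the holding cost and $\tau$ the lead time. Write $m=1/(1-p)$ for the mean patience and $b=(1-p)r$ for the revenue lost per backorder and period. Let the demand in a period come from $k\ge1$ independent sources, so that its mean and variance have order $k$. Theorem~\ref{thm:main} answers question (i): the optimal loss of the {\bf POP}-system is within a constant factor of
\[
\cN+\cJ .
\]
Here $\cN$ is the cost of a newsvendor problem over $n=\min\{\tau+1,\lceil r/(b\wedge h)\rceil\}$ periods. The information cost $\cJ$ is zero if $b>h$. If $b\le h$, it is
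\begin{equation}\label{eq:J}
\cJ=b\,\min\Big\{km,\ \sqrt{km\ln(1+T/m)}\Big\},\qquad
T=\Big(\frac{K}{b\sqrt k}\Big)^{2/3},\qquad K=h\big(n+\sqrt{kn}\big).
\end{equation}
The constant is uniform in $k,h,r,p$ and $\tau$.

The formula has a simple reading. Each measurement of the backlog leaves stock on the shelf, at a holding cost of order $K$. If measurements are $T$ periods apart, the firm must carry a backlog of order $\sqrt{kT}$ in between. Balancing $K/T$ against $b\sqrt{kT}$ gives the value of $T$ above and a loss of order $(kKb^2)^{1/3}$. When $T>m$, abandonment stabilizes the backlog by itself, which produces the logarithm.

The answer to question (ii) is yes. When $b>h$, a base-stock policy that ignores backorders or a constant-order policy suffices. For $b\le h$ we add a {\it probing policy}. It holds back part of its supply, releases it in one pulse per lead time, and cuts future supply whenever a pulse leaves stock unsold.

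Theorem~\ref{thm:value} answers question (iii). Observing backorders gains at most a constant factor if $b>h$ or $\tau+1\ge m$. In contrast, as $p\to1$ the optimal loss has order $1-p$ in the {\bf P}-system and order $(1-p)^{2/3}$ in the {\bf POP}-system. Every $(s,q)$-policy loses at least order $(1-p)^{1/2}$, so that family has no constant-factor guarantee.

The main difficulty is the lower bound. During a stockout the firm learns only that the stockout continues, so its deliveries follow a deterministic but arbitrary schedule. We must rule out a schedule that locates the end of the queue while leaving little stock. Proposition~\ref{prop:over} shows that none exists: a schedule that clears the backlog with constant probability also, with constant probability, leaves stock of the order of the standard deviation of lead-time demand. The bound does not deteriorate with the length of the stockout. We prove it by tracking a divergence between the system and a copy that has extra customers.

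\subsection{\sf Brief Literature Review}

Our work relates to two streams of literature.

\smallskip\noindent
{\sf Stochastic Inventory Management:} For lost-sales systems, base-stock policies are asymptotically optimal for large penalties \cite{HJMR}, and constant-order policies are asymptotically optimal for long lead times \cite{GKLSS,XG}. Bu, Gong and Chao \cite{BGC} find the large-penalty scaling of the optimal cost in several systems, one of which has partial backorders. Constant-factor guarantees for lost sales are known for dual balancing \cite{LJN} and, under continuous review, for simple policies \cite{Xin,Hu,TX}. Their constants are much better than ours, but the state in those models is observed. Our newsvendor lower bound adapts the comparison of Janakiraman, Seshadri and Shanthikumar \cite{JSS}, which \cite{LWZ} also extends to partial backorders. Our analysis of the case $b>h$ builds on this literature and on a backlog recursion from \cite{LWZ}.

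\smallskip\noindent
{\sf Partially Observed Inventory Systems:} Besides \cite{LWZ}, the closest model is the rain-check model of Bensoussan et al.\ \cite{BCMSS}, who develop filtering and dynamic programming equations for an unobserved backlog. Bai, Chen and Stolyar \cite{BCS} prove that an average-cost optimal policy exists in a lost-sales system whose stock is seen only when it reaches zero. We know of no earlier bounds that determine the optimal cost under hidden backorders uniformly in the parameters. Stocking more in order to learn is familiar from Bayesian inventory theory \cite{LP}. There the unknown is a fixed parameter, whereas here it moves and must be measured again and again. The cube-root balance between a fixed cost and a random walk is that of Miller and Orr \cite{MO}. Our model has no fixed cost, and the task is to show that the lack of information creates one and to find its size. Summing the per-step losses of a divergence to obtain regularity resembles the entropy method for harmonic functions \cite{BDKY}.

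\subsection{\sf Paper Structure and Notations}

\noindent
{\sf Paper Structure:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:P} gives the newsvendor bound, and Section~\ref{sec:POP} determines the optimal loss of the {\bf POP}-system. Section~\ref{sec:value} compares the two systems, and Section~\ref{sec:end} concludes. Theorems are proved in the text, and lemmas and propositions in the Appendix.

\smallskip\noindent
{\sf Notation:} We write $a_{[i,j]}=a_i+\dots+a_j$, which is zero if $i>j$. Also $x^\pm=\max\{\pm x,0\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. For a random sequence, $\av{y}=\limsup_{N}N^{-1}\sum_{t\le N}\E y_t$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameter $\alpha$ of Assumption~\ref{as} and may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

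\section{\sf Modeling Framework and Preliminaries}\label{sec:model}

\subsection{\sf Modeling Framework}

Fix $h,r>0$, $p\in[0,1)$ and an integer lead time $\tau\ge0$, and put
\[
\ell=\tau+1,\qquad \eps=1-p,\qquad m=1/\eps,\qquad b=\eps r .
\]
In period $t$, a nonnegative integer quantity $S_t$ is delivered and a demand $D_t$ arrives. The demands are i.i.d.\ with mean $d$. Let $X_t$ be the net inventory after demand has been served, so that $X_t^+$ units are in stock and $X_t^-$ customers are unmet. Then $L_t=\sum_{i\le X_t^-}\omega_{t,i}$ of these customers leave, where the {\it coins} $\omega_{t,i}$ are i.i.d.\ Bernoulli$(\eps)$ and independent of demand. Hence
\begin{equation}\label{eq:dyn}
X_t=X_{t-1}+L_{t-1}+S_t-D_t .
\end{equation}
The system starts from $X_0=0$, and the first $\tau$ deliveries are chosen in advance.

The delivery $S_t$ is ordered at the start of period $t-\tau$. In the {\bf P}-system it may depend on everything that happened up to the end of period $t-\ell$. (As in any Markov decision process, this gives the same optimal value as randomized Markov policies.) In the {\bf POP}-system it may depend only on $X_1^+,\dots,X_{t-\ell}^+$. Independent randomization is allowed in both. Cumulative sales,
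\begin{equation}\label{eq:sales}
M_t=S_{[1,t]}-X_t^+=D_{[1,t]}-L_{[1,t-1]}-X_t^-,
\end{equation}
are observable in both systems.

The profit in period $t$ is $r(M_t-M_{t-1})-hX_t^+$. We have $\E L_t=\eps\E X_t^-$ and $\E X_t^-\le dm$. Therefore the long-run average profit of a policy, defined as a lower limit, equals $rd-\Delta$, where
\[
\Delta=\av{hX^++bX^-}=\av{hX^++rL}
\]
is its {\it loss}. Let $\DP\le\DH$ be the infima of the loss in the two systems.

\begin{assumption}\label{as}
$D_t$ is the sum of $k\ge1$ independent copies of a nonnegative integer random variable $\delta$ with $\PP[\delta=0]\ge\alpha$, $\PP[\delta=1]\ge\alpha$ and $\E\delta^2\le1/\alpha$, where $\alpha>0$.
\end{assumption}

This assumption is in force throughout. It gives $\alpha k\le d\le k/\alpha$ and ${\rm Var}(D_t)\le k/\alpha$. With $k=1$ it covers every demand of finite variance that takes the values $0$ and $1$ with positive probability, the latter being the condition used in \cite{LWZ} for the {\bf POP}-system. The single value $\alpha=1/8$ covers all Binomial$(k,1/2)$ demands, and all Poisson demands with $d\ge1$ (take $k=\lfloor d\rfloor$).

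For one range of parameters we also need $\delta$ to be {\it log-concave}. This means that its support is an interval and its mass function satisfies $f(x)^2\ge f(x-1)f(x+1)$. Poisson, binomial and geometric laws are examples.

\subsection{\sf Some Sample-path and Demand Properties}

The first lemma describes how stock is depleted, and replaces the state-dependent abandonments by an i.i.d.\ sequence.

\begin{lemma}\label{lem:path}
{\rm(i)} We always have $X_{t+i}^+\ge X_t^+-D_{[t+1,t+i]}$. If $X_{t+i}>0$ and $S_{[t+1,t+i]}=0$, then $X_{t+i}=X_t-D_{[t+1,t+i]}$.

{\rm(ii)} For an integer $A\ge1$ and a real $\mu$, define the i.i.d.\ variables
\begin{equation}\label{eq:zeta}
\zeta_t=\mu-D_t+\sum_{i\le 2A+1}\omega_{t-1,i}.
\end{equation}
If $X_{t-1}\ge x-A-1$, then $(x+\mu-D_t+L_{t-1})+A\le(x+A)^++\zeta_t$.
\end{lemma}

To {\it erase} a demand variable at rate $\eta$ means to change the value $1$, if it occurs, to $0$ with probability $\eta$. Erasure is the change of measure behind all our lower bounds.

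\begin{lemma}\label{lem:dem}
{\rm(i)} For $\theta\ge0$, $\E e^{-\theta(D_t-d)}\le e^{k\theta^2/(2\alpha)}$.

{\rm(ii)} In a family of independent variables, take $j$ members that each put mass at least $\alpha$ on $0$ and on $1$. Let $\PP'$ be the law of the family after these are erased independently at rate $\eta$. Then $\PP[E]\ge\PP'[E]^2e^{-2j\eta^2/\alpha}$ for every event $E$.

{\rm(iii)} For independent copies $\delta_i$ of $\delta$ and $0\le x\le\alpha j/4$, $\PP[\delta_{[1,j]}\le j\E\delta-x]\ge ce^{-Cx^2/j}$.

{\rm(iv)} For every $x$, $\sum_{i\ge0}\E(x-D_{[1,i]})^+\lesssim\phi(x):=x^++(x^+)^2/k$.
\end{lemma}

\section{\sf A Newsvendor Bound for the {\bf P}-system}\label{sec:P}

For $\beta>0$ and $j\ge1$, let
\[
\NV_j(h,\beta)=\min_y\E\big[h(y-D_{[1,j]})^++\beta(D_{[1,j]}-y)^+\big].
\]
Define
\begin{equation}\label{eq:N}
n=\min\Big\{\ell,\Big\lceil\frac{r}{b\wedge h}\Big\rceil\Big\},\qquad
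\cN=\NV_n\Big(h,\frac{r}{m+n-1}\Big),\qquad \Lambda=\ln\frac{eh}{b}.
\end{equation}

\begin{proposition}\label{prop:nv}
We have $\DP\ge\cN$. Moreover, $\NV_j(h,\beta)\gtrsim(h\wedge\beta)\sqrt{kj}$ for all $j$ and $\beta$, and
\begin{equation}\label{eq:Nform}
\cN\gtrsim h\sqrt{kn}\quad\text{if }b>h,\qquad\qquad
\cN\asymp b\min\big\{kn,\sqrt{kn\Lambda}\big\}\quad\text{if }b\le h.
\end{equation}
\end{proposition}

\section{\sf Partially Observed {\bf P}-System}\label{sec:POP}

We first analyze three policies. We then prove a lower bound for all policies and show that the bounds match.

\subsection{\sf Base-Stock and Constant-Order Policies}

The {\it sales-based base-stock policy} with level $s$ reorders what was sold: $S_{[1,t]}=s+M_{t-\ell}$, with $M_t=0$ for $t\le0$. It is the $(s,0)$-policy of \cite{LWZ}. The {\it constant-order policy} with rate $\mu\ge0$ has $S_{[1,t]}=\lfloor\mu t\rfloor$.

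\begin{proposition}\label{prop:bs}
Let $b>h$. If $\ell>\lceil r/h\rceil$, some constant-order policy has $\Delta\lesssim\cN$. If $m\le\ell\le\lceil r/h\rceil$, or if $\ell<m$ and $\delta$ is log-concave, some sales-based base-stock policy has $\Delta\lesssim\cN$.
\end{proposition}

When $b\le h$, a waiting customer is no more costly than a unit of stock, and the firm should keep a standing backlog. We denote its intended size by $A$. A constant-order policy can maintain a large backlog by relying on abandonment alone.

\begin{proposition}\label{prop:co}
Let $b\le h$, and let $A$ be an integer with $\sqrt{km\Lambda/\alpha}\le A\le\alpha km/32$. The constant-order policy with rate $d-4A/m$ has $\Delta\le5bA$.
\end{proposition}

\subsection{\sf The Probing Policy}

A smaller backlog requires feedback. The {\it $(\mu,A)$-probing policy} divides time into cycles $\{j\ell,\dots,j\ell+\ell-1\}$ and follows the cumulative schedule
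\[
G_{j\ell+i}=\mu j\ell+(\mu i-A)^+,\qquad 0\le i<\ell .
\]
This schedule supplies $\mu$ units per period on average. It holds back up to $A$ units in each cycle and releases them at the next multiple of $\ell$, which we call a {\it probe time}. The policy also keeps a cumulative cut $\Gamma_t$, with $\Gamma_t=A$ for $t\le0$, and delivers according to
\begin{equation}\label{eq:probe}
S_{[1,t]}=S_{[1,t-1]}\vee\lfloor G_t-\Gamma_{t-\ell}\rfloor .
\end{equation}
At a probe time $t$, the probe {\it succeeds} if sales have fallen behind the schedule, in the sense that $\mu t-\Gamma_{t-1}-M_t\ge1$. In that case the policy sets $\Gamma_t=\mu t-M_t+A$. In all other periods $\Gamma_t=\Gamma_{t-1}$. The policy uses only sales data.

The pulses serve to limit the cost of a measurement. A success cannot affect deliveries for $\ell$ periods, and the pause after each pulse drains the leftover stock in the meantime.

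\begin{proposition}\label{prop:probe}
Let $A$ be an integer with $\sqrt{k\ell}\le A\le\alpha km/32$. Put $\mu=d+k/A$ if $A^2\le km$, and $\mu=d-4A/m$ otherwise. The $(\mu,A)$-probing policy has
\begin{equation}\label{eq:probebound}
\Delta\lesssim bA+h\big(\ell+\sqrt{k\ell}\big)\frac{k}{A^2}\,e^{-cA^2/(km)}
+h\sqrt{k\ell}\,e^{-cA^2/(k\ell)}\,\mathbb{I}_{\{A<\mu\ell\}} .
\end{equation}
\end{proposition}

\subsection{\sf A Lower Bound for All Policies}

The following process describes the system during a stockout. A {\it blind chain} with parameter $\alpha$ is a sequence
\[
x_i=x_{i-1}+l_i-\delta_i+s_i,\qquad i\ge1,
\]
with the following ingredients:
\begin{itemize}
\item The initial integer $x_0$ and the nonnegative integers $s_i$ are deterministic.
\item The $\delta_i$ are independent nonnegative integer variables, each with mass at least $\alpha$ on $0$ and on $1$.
\item The variable $l_i$ is Binomial$(x_{i-1}^-,\eps_i)$, generated by independent coins, and $\sum_i\eps_i\le1/16$.
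\end{itemize}
Let $\nu=\min\{i\ge0:x_i>0\}$ be the first step with stock.

\begin{proposition}\label{prop:over}
For every $\gamma>0$ there is $c=c(\alpha,\gamma)>0$ such that the following hold for every blind chain and all integers $g,H\ge0$.
\begin{itemize}
\item[\rm(i)] If $\PP[\max_{g\le i\le2g}x_i>0]\ge\gamma$, then $\PP[\max_{g\le i\le2g}x_i>c\sqrt g]\ge c$.
\item[\rm(ii)] If $\PP[g<\nu\le H]\ge\gamma$, then with probability at least $c$ there is $i\le H+g$ such that $i<\nu+(2g\vee1)$ and $x_i>c\sqrt g$.
\end{itemize}
\end{proposition}

The constant in (ii) depends neither on the schedule $(s_i)$ nor on the horizon $H$. With $2g$ equal to the reaction delay, the proposition says that the firm cannot end a stockout cheaply. If it avoids ending the stockout, it must carry a large backlog. The next result quantifies this choice over a window of $w$ periods.

\begin{proposition}\label{prop:window}
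There is a constant $C_0$ with the following property. If $w$ is an integer with $2\ell\le w\le m/32$, and $\eta\le1/2$ satisfies $\eta kw\ge C_0$, then
\[
\DH\gtrsim\min\Big\{b\eta kw,\ \frac{h(\ell+\sqrt{k\ell})}{w}\,e^{-2\eta^2kw/\alpha}\Big\}.
\]
\end{proposition}

\subsection{\sf The Optimal Loss}

Recall that $\cJ$ is given by (\ref{eq:J}) if $b\le h$, and that $\cJ=0$ if $b>h$.

\begin{theorem}[Optimal Loss with Hidden Backorders]\label{thm:main}
Let Assumption~\ref{as} hold. If $b>h$ and $\ell<m$, assume also that $\delta$ is log-concave. Then
\[
c\,(\cN+\cJ)\ \le\ \DH\ \le\ C\,(\cN+\cJ),
\]
where $c$ and $C$ depend only on $\alpha$. The upper bound is attained by a sales-based base-stock policy, a constant-order policy or a probing policy.
\end{theorem}

\begin{proof}
If $b>h$, apply Propositions~\ref{prop:nv} and \ref{prop:bs}. From now on let $b\le h$, so that $n=\ell\wedge\lceil m\rceil$. The definitions give
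\begin{equation}\label{eq:KT}
\cJ\le b\sqrt{kT}=K/T,\qquad T\le 2nh/b\le4mh/b .
\end{equation}
The second inequality implies $\ln(1+T/m)\lesssim\Lambda$. Comparing (\ref{eq:J}) and (\ref{eq:KT}) with (\ref{eq:Nform}), we find that for any fixed constant $c_0\in(0,1]$,
\begin{equation}\label{eq:JN}
\cJ\lesssim\cN\qquad\text{whenever }\ell\ge c_0(m\wedge T).
\end{equation}

{\it Lower bound.} Proposition~\ref{prop:nv} gives $\DH\ge\cN$. By (\ref{eq:JN}), it remains to prove $\DH\gtrsim\cJ$ when $\ell<c_0(m\wedge T)$, in which case $n=\ell$. Take
\[
w=\Big\lfloor\frac{m\wedge T}{32}\Big\rfloor,\qquad
\eta=\frac12\wedge\sqrt{\frac{\alpha\ln(e+T/m)}{2kw}} .
\]
If $c_0$ is small enough, then $w\ge2\ell$ and $\eta kw\ge C_0$, so Proposition~\ref{prop:window} applies. Its second term is at least $K/(w(e+T/m))\gtrsim K/T\ge\cJ$. Its first term has order $b\min\{kw,\sqrt{kw\ln(e+T/m)}\}$. If $T\le m$, then $w\asymp T$ and this is $\gtrsim b\sqrt{kT}\ge\cJ$. If $T>m$, then $w\asymp m$ and it is again $\gtrsim\cJ$.

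{\it Upper bound.} For a large constant $C_1$, let
\[
A=\Big\lceil C_1\Big(\min\{kn,\sqrt{kn\Lambda}\}+\cJ/b\Big)\Big\rceil .
\]
By (\ref{eq:Nform}), it suffices to find a policy with $\Delta\lesssim bA$. If $A>\alpha km/32$, order nothing. The loss is then $rd=bmd\lesssim bA$.

Now let $A\le\alpha km/32$. If $\ell\ge m$, then $n\ge m$, and $A<kn$ forces $A^2\ge C_1^2km\Lambda$. Proposition~\ref{prop:co} then gives $\Delta\le5bA$.

If $\ell<m$, then $n=\ell$ and $A\ge\sqrt{k\ell}$, and we use Proposition~\ref{prop:probe}. Put $z=A^2/(km)$. Since $A<km$, we have $z\ge C_1^2\ln(1+T/m)$, and so
\[
\frac{kT}{A^2}=\frac{T/m}{z}\le\frac{e^{z/C_1^2}-1}{z}\le e^{z/C_1^2}.
\]
The second term of (\ref{eq:probebound}) equals $bA(kT/A^2)^{3/2}e^{-cz}$, which is at most $bA$ for large $C_1$. The third term is present only if $A<\mu\ell\le(1+1/\alpha)k\ell$. For large $C_1$ this forces $A^2\ge C_1^2k\ell\Lambda$, and the term is then at most $h\sqrt{k\ell}\,e^{-\Lambda}\le bA$.
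\end{proof}

\section{\sf The Value of Observing Backorders}\label{sec:value}

To see that $\cJ$ is caused by the missing information, we need an upper bound for the {\bf P}-system. It comes from a version of the probing policy that corrects its schedule without waiting for stock to appear.

\begin{proposition}\label{prop:full}
If $b\le h$, then $\DP\lesssim\cN+b\Lambda/\ln(2+m/n)$.
\end{proposition}

In our notation, the $(s,q)$-policy of \cite{LWZ}, started from an empty pipeline, is
\[
S_t=\big(s+q\,\mathbb{I}_{\{X_{t-\ell}\le0\}}-X_{t-\ell}^+-S_{[t-\ell+1,t-1]}\big)^+,\qquad t\ge\ell .
\]
Let $\Delta^{(s,q)}$ be its loss. When it finds stock, it can cut supply by at most $s+q$ units per lead time. This is too little when customers are patient.

\begin{proposition}\label{prop:sq}
Fix the demand distribution, $h$, $r$ and $\tau$. There is $c'>0$ such that $\Delta^{(s,q)}\ge c'\sqrt{1-p}$ for all $p<1$ and all integers $s,q\ge0$.
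\end{proposition}

\begin{theorem}[Price of Hidden Backorders]\label{thm:value}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[\rm(i)] $\DH\asymp\DP+\cJ$. In particular, $\DH\asymp\DP$ if $(1-p)r>h$ or $(1-p)(\tau+1)\ge1$.
\item[\rm(ii)] If $b\le h$ and $\Lambda\le kn$, then
\[
\frac{\DH}{\DP}\asymp1+\sqrt{\frac{m\ln(1+T/m)}{n\Lambda}} .
\]
\item[\rm(iii)] Fix the demand distribution, $h$, $r$ and $\tau$, and let $p\to1$. Then
\[
\DP=\Theta(1-p),\qquad \DH=\Theta\big((1-p)^{2/3}\big),\qquad
\inf_{s,q}\Delta^{(s,q)}=\Omega\big((1-p)^{1/2}\big).
\]
\end{itemize}
Parts {\rm(ii)} and {\rm(iii)} do not require log-concavity.
\end{theorem}

\begin{proof}
Part (i) follows from $\cN\le\DP\le\DH\asymp\cN+\cJ$ and (\ref{eq:JN}).

In (ii), $\Lambda\le\sqrt{kn\Lambda}$, so Propositions~\ref{prop:nv} and \ref{prop:full} give $\DP\asymp\cN\asymp b\sqrt{kn\Lambda}$. Also $\ln(1+T/m)\lesssim\Lambda\lesssim km$, so $\cJ\asymp b\sqrt{km\ln(1+T/m)}$. Theorem~\ref{thm:main} now gives the ratio.

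In (iii), for large $m$ we have $b=r/m\le h$, $n=\ell$ and $\Lambda=\ln m+O(1)$. Propositions~\ref{prop:nv} and \ref{prop:full} give $\DP=\Theta(1/m)$. Since $T=\Theta(m^{2/3})=o(m)$, we have $\cJ\asymp b\sqrt{kT}=\Theta(m^{-2/3})$. Theorem~\ref{thm:main} and Proposition~\ref{prop:sq} complete the proof.
\end{proof}

\section{\sf Conclusions}\label{sec:end}

We have determined the optimal loss of the partial backorder system with hidden backorders, up to a factor that is uniform in the costs, the patience and the lead time. The comparison of $(1-p)r$ with $h$ separates two regimes. When $(1-p)r>h$, the firm can ignore the backlog and lose only a constant factor. When $(1-p)r\le h$, the firm should keep customers waiting, and the cost of finding out how many there are can dominate the loss. Probing keeps this cost within a constant factor of its minimum.

Our constants are not optimized, and the results should be read as scaling laws. We have also assumed that the demand distribution and the patience are known. The exact constant in the $(1-p)^{2/3}$ law, and its analogue for non-geometric patience, remain open.

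\appendix
\section{\sf Proofs}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

We use two standard facts about a random walk with i.i.d.\ increments $\zeta_i$. Let $W_j$ denote a variable distributed as $\max_{0\le i\le j}\zeta_{[1,i]}$, and let $\psi(\theta)=\ln\E e^{\theta\zeta_1}$. Kingman's bound \cite{King} states that $\E W_\infty\le{\rm Var}(\zeta_1)/(2|\E\zeta_1|)$ if $\E\zeta_1<0$. The maximal inequality for the exponential martingale gives
\begin{equation}\label{eq:max}
\PP[W_j\ge x]\le e^{-\theta x+j\psi(\theta)^+},\qquad\theta\ge0,
\end{equation}
where $j=\infty$ is allowed if $\psi(\theta)\le0$.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Since $X_{t-1}+L_{t-1}$ has positive part $X_{t-1}^+$, we have $X_t^+\ge(X_{t-1}^+-D_t)^+$, with equality if $S_t=0$. Iterating gives (i). For (ii), note that
\[
L_{t-1}\le\sum_{i\le2A+1}\omega_{t-1,i}+(X_{t-1}+2A+1)^-\le\sum_{i\le2A+1}\omega_{t-1,i}+(x+A)^- .\qedhere
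\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dem}]
Part (i) follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

For (ii), let a variable have masses $\alpha_0$ and $\alpha_1$ at $0$ and $1$. Its likelihood ratio has second moment $1+\eta^2(\alpha_1^2/\alpha_0+\alpha_1)\le e^{2\eta^2/\alpha}$. Multiply over the $j$ variables and apply the Cauchy--Schwarz inequality.

For (iii), put $\eta=(x+\sqrt{2j/\alpha})/(\alpha j)$. If $\eta\le1/2$, the erased sum has mean at most $j\E\delta-x-\sqrt{2j/\alpha}$ and variance at most $j/\alpha$. By Chebyshev's inequality the event has $\PP'$-probability at least $1/2$, and (ii) applies. If $\eta>1/2$, then $j<32/\alpha^3$, and $\PP[\delta_{[1,j]}=0]\ge\alpha^j$ suffices.

For (iv), let $x>0$. Since $\E e^{-\delta}\le e^{-\alpha/2}$, the $i$th term is at most $x\min\{1,e^{x-\alpha ki/2}\}$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nv}]
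For $t\ge n$, let $Y=X_{t-n}+L_{t-n}+S_{[t-n+1,t]}$ and $D=D_{[t-n+1,t]}$. They are independent because $n\le\ell$. By (\ref{eq:dyn}), $X_t=Y-D+L_{[t-n+1,t-1]}$. Hence
\[
\NV_n(h,\beta)\le\E\big[h(Y-D)^++\beta(D-Y)^+\big]\le\E\big[hX_t^++\beta X_t^-+\beta L_{[t-n+1,t-1]}\big].
\]
Take $\beta=r/(m+n-1)$, so that $\beta(1+(n-1)\eps)=b$. Averaging over $t$ gives $\DP\ge\cN$.

Next we show that for $\beta\le h$ and $\Lambda'=\ln(eh/\beta)$,
\begin{equation}\label{eq:nvform}
\NV_j(h,\beta)\asymp\beta\min\{kj,\sqrt{kj\Lambda'}\}.
\end{equation}
Let $x$ be a small constant times this minimum. A level $y\le jd-x$ costs at least $\beta x$. By Lemma~\ref{lem:dem}(iii), any higher level costs at least
\[
hx\,\PP[D_{[1,j]}\le jd-2x]\gtrsim hxe^{-\Lambda'}\asymp\beta x .
\]
For the upper bound, the level $y=0$ costs $\beta jd$. Now take $y=jd-x$ with $x=\sqrt{2kj\Lambda'/\alpha}$. Its expected shortage is at most $x+\sqrt{kj/\alpha}$. By Lemma~\ref{lem:dem}(i) with $\theta=\alpha x/(kj)$, its expected leftover is at most $e^{-\Lambda'}/\theta\lesssim(\beta/h)\sqrt{kj}$. This proves (\ref{eq:nvform}).

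Monotonicity in $\beta$ now gives $\NV_j(h,\beta)\gtrsim(h\wedge\beta)\sqrt{kj}$. Finally, $r/(m+n-1)$ exceeds $h/2$ if $b>h$ and lies in $[b/2,b]$ if $b\le h$. This yields (\ref{eq:Nform}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bs}]
First let $\ell>\lceil r/h\rceil$, and use the constant rate $\mu=d-\alpha\sqrt{kh/r}\ge0$. Since $X_t^+\le(X_{t-1}^++S_t-D_t)^+$, Kingman's bound gives $\E X_t^+\le1+k/(2\alpha(d-\mu))\lesssim\sqrt{kr/h}$. By (\ref{eq:sales}), $\av{L}=d-\mu$. Thus $\Delta\lesssim\sqrt{khr}\le h\sqrt{kn}\lesssim\cN$.

Now let $\ell\le\lceil r/h\rceil$, so that $n=\ell$ and $h\ell\le2r$. Use the base-stock level $s=\ell d+y$. Then $X_t^+=s-(M_t-M_{t-\ell})$, so $\av{X^+}\le y+\ell\av{L}$ and
\[
\Delta\le hy+3r\av{L}.
\]
Put $\xi=D_{[1,\ell]}-\ell d$, $\beta=r/(m+\ell-1)$ and $y_0=\cN/h\gtrsim\sqrt{k\ell}$. By Jensen's inequality, the optimal newsvendor level is at most $\ell d+y_0$. Therefore
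\begin{equation}\label{eq:y0}
\E(\xi-y_0)^+\le\cN/\beta .
\end{equation}
It suffices to show that $r\av{L}\lesssim\cN$ for all $y\ge Cy_0$, since we can then choose $y\asymp y_0$ with $s$ an integer.

{\it Case $m\le\ell$.} Define $\widehat M_t=(\widehat M_{t-1}+D_t)\wedge(\widehat M_{t-\ell}+s)$, with $\widehat M_t=0$ for $t\le0$. The actual sales satisfy the same recursion with the backlog added to $D_t$, so $M_t\ge\widehat M_t$. Hence $L_{[1,t-1]}\le R_t:=D_{[1,t]}-\widehat M_t$. For $t\ge\ell$ we have $R_t=R_{t-1}\vee(R_{t-\ell}+D_{[t-\ell+1,t]}-s)$, and so
\[
R_{t+\ell}-R_t\le\max_{t<i\le t+\ell}\big(D_{[i-\ell+1,i]}-s\big)^+ .
\]
Split each sum at $t$. The right side is then at most the sum of two variables distributed as $(U-y/2)^+$, where $U=\max_{0\le i\le\ell}(D_{[1,i]}-id)$. Conditioning on the first passage over $x$ and using Chebyshev's inequality gives $\PP[U\ge x]\le2\PP[\xi\ge x-\sqrt{2k\ell/\alpha}]$. For $y\ge2y_0+2\sqrt{2k\ell/\alpha}$, (\ref{eq:y0}) now yields $\av{L}\le4\cN/(\beta\ell)\le8\cN/r$.

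{\it Case $\ell<m$.} By (\ref{eq:dyn}) and (\ref{eq:sales}), $X_t^-\le(X_{t-\ell}^-+D_{[t-\ell+1,t]}-s)^+$, where terms with nonpositive index are zero. Hence, for independent copies $\xi_i$ of $\xi$,
\begin{equation}\label{eq:lind}
\E X_t^-\le\sum_{j\ge1}\E(\xi_{[1,j]}-jy)^+ .
\end{equation}
Convolutions and tail sums preserve log-concavity \cite{KG}, so $\bar F(x)=\PP[D_{[1,\ell]}\ge x]$ is log-concave on the integers. Let $\rho=h/(4b)<1/4$ and $x_j=\lfloor\ell d\rfloor+(2j-1)y_1$. We can choose an integer $y_1\asymp y_0$ with $\bar F(x_0)\ge1/2$ and $\bar F(x_1)\le\rho/2$. The first inequality follows from Chebyshev's inequality, and the second from (\ref{eq:y0}) and $\beta\ge b/2$. Log-concavity then gives $\PP[\xi\ge2jy_1]\le\bar F(x_j)\le\rho^j$.

Define $\theta\gtrsim1/y_1$ by $e^{-2\theta y_1}=2\rho$. Then $\E e^{\theta\xi}\le\sum_{j\ge0}\rho^j(2\rho)^{-j-1}=1/\rho$. For $y\ge8y_1$ it follows that $\E e^{\theta(\xi-y)}\le16\rho^3\le\rho$. Thus (\ref{eq:lind}) is at most $\sum_{j\ge1}\rho^j/\theta\lesssim\rho y_0$, and $r\av{L}=b\av{X^-}\lesssim\cN$.
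\end{proof}

From here on, $\zeta_t$ is the sequence (\ref{eq:zeta}). By Lemma~\ref{lem:dem}(i) and $2A+1\le3A$,
\begin{equation}\label{eq:mgf}
\psi(\theta)\le\theta(\mu-d)+\frac{k\theta^2}{2\alpha}+3A\eps(e^\theta-1),\qquad\theta\ge0 .
\end{equation}
If $\mu=d-4A\eps$ and $A\le\alpha km/32$, this gives $\psi(\theta)\le-A\eps\theta+k\theta^2/\alpha$ on $[0,1]$. In that case
\begin{equation}\label{eq:lambda}
\psi(\lambda)\le0\quad\text{and}\quad\psi(\lambda/2)<0,\qquad\text{where }\lambda=\frac{\alpha A}{km}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:co}]
Let $Z_t=\mu t-D_{[1,t]}+L_{[1,t-1]}$, so that $Z_t-1<X_t\le Z_t$. Iterating Lemma~\ref{lem:path}(ii) and using (\ref{eq:max}) and (\ref{eq:lambda}), we get
\[
\E X_t^+\le\E\big(\zeta_{[1,t]}\big)^++\E(W_\infty-A)^+\le o(1)+e^{-\lambda A}/\lambda .
\]
The hypothesis gives $\lambda A\ge\Lambda$ and $1/\lambda\le A$, so $h\av{X^+}\le bA$. By (\ref{eq:sales}), $r\av{L}=r(d-\mu)=4bA$.
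\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Put $u=A/\sqrt{k\ell}\ge1$ and $z=A^2/(km)$. Define the planned position before and after the cut in period $t$ by
\[
Z_t=\mu t-\Gamma_{t-1}-D_{[1,t]}+L_{[1,t-1]},\qquad Z_t'=Z_t-(\Gamma_t-\Gamma_{t-1}),\qquad Z_0'=-A .
\]
Since $G_t\ge\mu t-A$ and $\Gamma$ is nondecreasing, (\ref{eq:probe}) gives
\begin{equation}\label{eq:XZ}
X_t\ge Z_t-A-1\ge Z_t'-A-1 .
\end{equation}
At a probe time it gives $X_t>Z_t-1$. The quantity tested by the policy equals $Z_t+X_t^-$. A probe therefore succeeds if and only if $Z_t\ge1$, and then $Z_t'=-A$. In particular, $Z_t'<1$ at all probe times.

Let $Y_t=(Z_t+A)^+$ and $Y_t'=(Z_t'+A)^+$. By Lemma~\ref{lem:path}(ii),
\begin{equation}\label{eq:Y}
Y_t'\le Y_t\le(Y_{t-1}'+\zeta_t)^+,\qquad Y_0'=0,
\end{equation}
and $\zeta_t$ is independent of $Z'_0,\dots,Z'_{t-1}$. For either choice of $\mu$, and for $\theta\ge0$ bounded by a constant, (\ref{eq:mgf}) gives
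\begin{equation}\label{eq:mgf2}
\psi(\theta)\le4k\theta/A+Ck\theta^2 .
\end{equation}

{\it Step 1: lost sales and the frequency of successes.} Let $f=\av{\mathbb{I}_{\{\text{success}\}}}$ be the long-run number of successes per period. We claim that
\begin{equation}\label{eq:f}
r\av{L}\lesssim bA,\qquad \ell f\lesssim u^{-2}e^{-\alpha z/2}.
\end{equation}
Let $\kappa=\limsup_N\E\Gamma_N/N$. Each success raises $\Gamma$ by $Y_t\ge A$, so $f\le\kappa/A$.

Suppose $z\le1$. We have $(Z_t'+A)^-\le((Z_{t-1}'+A)^-+D_t-\mu)^+$, so Kingman's bound gives $\E(Z_t'+A)^-\le A/(2\alpha)$. By (\ref{eq:XZ}), $\E X_t^-\lesssim A$. The definition of $Z_t'$ then gives $\kappa\le k/A+\av{L}\lesssim k/A$, because $A\eps\le k/A$. This proves (\ref{eq:f}).

Suppose $z>1$, and let $V(y)=e^{\lambda y}-1-\lambda y\ge0$. Since $V(y^+)\le V(y)$ and $|\E\zeta_t|\le2A\eps$, (\ref{eq:lambda}) and (\ref{eq:Y}) give
\[
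\E V(Y_t)\le\E V(Y_{t-1}')+2\lambda A\eps .
\]
A success lowers $V$ by $V(Y_t)$, which is at least $Y_tV(A)/A$ by convexity. Moreover, $V(A)\ge(e^{\lambda A/2}-1)^2\ge(\lambda A)^2e^{\lambda A/2}/4$, and $\lambda A=\alpha z$. Summing over $t$, we obtain
\[
\kappa\le\frac{2\lambda A^2\eps}{V(A)}\le\frac{8k}{\alpha A}\,e^{-\alpha z/2}.
\]
Also $\E Z_t'\le\E W_\infty<\infty$, so $\av{L}\le d-\mu+\kappa\lesssim A\eps$. This again proves (\ref{eq:f}).

{\it Step 2: the stock left by a probe.} We claim that the long-run average over $j$ of $\E\phi(Z_{j\ell})$ is at most
\begin{equation}\label{eq:step2}
C\big(\ell+\sqrt{k\ell}\big)u^{-2}e^{-\alpha z/2}.
\end{equation}

Suppose $z>u$. Then $z>1$ and $\lambda\ge\alpha/\sqrt{k\ell}$. By (\ref{eq:Y}) and (\ref{eq:max}), $\PP[Z_t\ge x]\le e^{-\alpha z-\lambda x}$ for $x\ge0$. Integrating, and using $e^{-\alpha z/2}\le e^{-\alpha u/2}\lesssim u^{-2}$, gives (\ref{eq:step2}).

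Suppose $z\le u$. Then $(d-\mu)\ell\le4\sqrt{k\ell}$ and $d-\mu\le\alpha k/8$. The increment $Z_{(j+1)\ell}-Z'_{j\ell}$ is at least $\mu\ell-D_{[j\ell+1,(j+1)\ell]}$. By Lemma~\ref{lem:dem}(iii), it is at least $\alpha\sqrt{k\ell}/8$ with conditional probability at least some constant $c_2$. Choose a constant $\theta_0\ge1$ with $c_2e^{\alpha\theta_0/8}\ge2$, and put $\theta=\theta_0/\sqrt{k\ell}$. Since $\theta Z'_{j\ell}\le\theta_0$,
\[
2\,\E e^{\theta Z'_{j\ell}}\le\E\big[e^{\theta Z_{(j+1)\ell}}\wedge e^{2\theta_0}\big]
\le\E e^{\theta Z'_{(j+1)\ell}}+e^{2\theta_0}\,\PP[\text{success at }(j+1)\ell].
\]
Summing over $j$ shows that the average of $\E e^{\theta Z'_{j\ell}}$ is at most $e^{2\theta_0}\ell f$.

By (\ref{eq:Y}), $Z_{(j+1)\ell}\le(Z'_{j\ell}\vee(-A))+W_\ell$, where $W_\ell$ is independent of $Z'_{j\ell}$. By (\ref{eq:mgf2}), $\ell\psi(\theta)\le C$. Hence (\ref{eq:max}) gives
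\[
\E\phi(Z_{(j+1)\ell})\lesssim\big(\ell+\sqrt{k\ell}\big)\big(\E e^{\theta Z'_{j\ell}}+e^{-u}\big).
\]
Now (\ref{eq:f}) and $e^{-u}\lesssim u^{-2}e^{-z/2}$ give (\ref{eq:step2}).

{\it Step 3: the stock between probes.} Call $t=j\ell+i$ {\it late} if $\mu i>A$. Late periods exist only if $A<\mu\ell\lesssim k\ell$. Deliveries occur only at probe times and in late periods. For late $t$, let
\[
\widehat X_t=G_t-\Gamma_{t-\ell}-D_{[1,t]}+L_{[1,t-1]}.
\]
Fix a cycle $j\ge1$. For $(j-1)\ell\le t<(j+1)\ell$, put $\widetilde Z_t=\mu t-\Gamma_{(j-1)\ell}-D_{[1,t]}+L_{[1,t-1]}$. On this range $\Gamma_{t-\ell}\le\Gamma_{(j-1)\ell}$, so $X_t\ge\widetilde Z_t-A-1$. Also $\widetilde Z$ starts from $Z'_{(j-1)\ell}$. For late $t$ in cycle $j$, Lemma~\ref{lem:path}(ii) therefore gives
\begin{equation}\label{eq:late}
\widehat X_t=\widetilde Z_t-A\le\big(Z'_{(j-1)\ell}\vee(-A)\big)-A+W_{2\ell}\le1-A+W_{2\ell}.
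\end{equation}
Apply (\ref{eq:max}) and (\ref{eq:mgf2}) with $\theta'=c_3A/(k\ell)$, where $c_3$ is a small constant. This gives $\PP[\widehat X_t\ge x]\lesssim e^{-cu^2-\theta'x}$. Since $1/\theta'\lesssim\sqrt{k\ell}$,
\begin{equation}\label{eq:step3}
\E\widehat X_t^+\lesssim\sqrt{k\ell}\,e^{-cu^2},\qquad
\E\phi(\widehat X_t)\lesssim\big(\ell+\sqrt{k\ell}\big)e^{-cu^2}.
\end{equation}

{\it Step 4: the total holding cost.} Suppose $X_t>0$, and let $t'\le t$ be the last period with a positive delivery. If $t'$ is a probe time, then $X_{t'}\le Z_{t'}$, so $X_t\le Z_{t'}-D_{[t'+1,t]}$ by Lemma~\ref{lem:path}(i).

If $t'$ is late, the second term in (\ref{eq:probe}) attains the maximum from $t'$ until the last period $t''$ of that cycle. Thus $X_t\le\widehat X_t$ if $t\le t''$, and $X_t\le\widehat X_{t''}-D_{[t''+1,t]}$ otherwise. Summing over $t$ and using Lemma~\ref{lem:dem}(iv), we get
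\begin{equation}\label{eq:hold}
\sum_{t\le N}\E X_t^+\lesssim\sum_{j\ell\le N}\E\phi(Z_{j\ell})
+\sum_{\text{late }t\le N}\E\widehat X_t^+
+\sum_{\text{late }t\le N,\ \ell\mid t+1}\E\phi(\widehat X_t).
\end{equation}
Combining (\ref{eq:f}), (\ref{eq:step2}), (\ref{eq:step3}) and (\ref{eq:hold}) proves (\ref{eq:probebound}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Both claims are trivial for $g=0$, so let $g\ge1$.

We use the following coupling of two chains $x\ge y$ with the same deliveries. Regard the gap $x-y$ as a set of {\it extra} customers, each with her own coins. The $x^-$ customers who wait in $x$ use the same coins in both chains. A further $y^--x^-\le x-y$ customers wait in $y$, and we take them from the extras. An extra drops out of the gap when she is waiting and her coin tells her to leave. If $y$ has the larger demand in some step, the surplus joins the extras. Call an extra {\it persistent} if none of her coins ever tells her to leave. Extras are persistent independently, each with probability at least $15/16$. The gap is always at least the number of persistent extras who have joined.

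(i) For bounded $g$ the claim is trivial, because the chain is integer-valued. For large $g$, erase $\delta_1,\dots,\delta_g$ at rate $1/\sqrt g$, and treat the erased customers as extras. The number of persistent extras is a sum of independent Bernoulli variables with total mean at least $15\alpha\sqrt g/16$. By Chebyshev's inequality, it is at least $\alpha\sqrt g/2$ with probability at least $1-\gamma/2$. So the erased chain exceeds $\alpha\sqrt g/2$ somewhere in $[g,2g]$ with probability at least $\gamma/2$. By Lemma~\ref{lem:dem}(ii), the original chain does so with probability at least $(\gamma/2)^2e^{-2/\alpha}$.

(ii) Let $a=\lceil\sqrt g\rceil$. Couple $x$ with a chain $y$ that starts from $x_0-a$ and has the same demands. Let $a_*$ be the number of persistent extras. Then $a_*\le x_i-y_i\le a$ for all $i$, and $a_*$ is independent of the chain $x$. Markov's inequality gives $\PP[a_*<a/2]\le1/8$. Define the sub-probability measures
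\[
u_j(z)=\PP[\nu>jg,\ x_{jg}=z],\qquad v_j(z)=\PP[\nu>jg,\ y_{jg}=z],
\]
where $\nu$ always refers to $x$. Let $B_j=\{z:u_j(z)>4v_j(z)\}$. The first three steps prove that
\begin{equation}\label{eq:steep}
\sum_{j\ge0}u_j(B_j)\le C_2
\end{equation}
for a constant $C_2$ that depends only on $\alpha$.

{\it Step 1: a bounded functional.} Let $\Phi(u,v)=\sum_zu(z)v(z)/(u(z)+v(z))$, with $0/0=0$. On sub-probability measures, $\Phi$ takes values in $[0,1/2]$ and is $1$-Lipschitz in each argument for the $\ell^1$ norm. Let $P_j$ be the transition kernel from step $jg$ to step $(j+1)g$. Put $\rho_j=v_j/(u_j+v_j)$ and $\bar\rho_j=v_jP_j/((u_j+v_j)P_j)$. Expanding the square shows that
\begin{align*}
\Theta_j&:=\Phi(u_jP_j,v_jP_j)-\Phi(u_j,v_j)=\sum_z\big(u_j(z)+v_j(z)\big)F_j(z),\\
F_j(z)&:=\sum_{z'}P_j(z,z')\big(\rho_j(z)-\bar\rho_j(z')\big)^2 .
\end{align*}
The measures $u_{j+1}$ and $v_{j+1}$ are obtained from $u_jP_j$ and $v_jP_j$ by deleting mass $\PP[jg<\nu\le(j+1)g]$ from each. These masses sum to at most one. Telescoping gives $\sum_j\Theta_j\le1/2+2$.

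{\it Step 2: overlap of the kernels.} We claim that for $0\le z_1-z_2\le a$,
\[
\sum_{z'}P_j(z_1,z')\wedge P_j(z_2,z')\ge c .
\]
Run two chains from $z_1$ and $z_2$, coupling abandonments as above. Abandonment then neither increases the gap nor makes it negative. While the gap is positive, give the pair of demands each of the values $(0,1)$ and $(1,0)$ with probability $\alpha$, and make them equal otherwise. This is the Mineka coupling \cite{Lind}. Once the chains meet, move them together. They have met by the time a lazy symmetric walk started from $a$ hits zero. That happens within $g$ steps with positive probability for each $g$, since $a\le g$. By the central limit theorem, this probability is bounded below as $g\to\infty$. The claim follows.

The claim gives $F_j(z_1)+F_j(z_2)\ge(c/2)(\rho_j(z_1)-\rho_j(z_2))^2$. Apply this to $(x_{jg},y_{jg})$ and integrate over $\{\nu>jg\}$ to get
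\begin{equation}\label{eq:energy}
\E\big[(\rho_j(x_{jg})-\rho_j(y_{jg}))^2;\ \nu>jg\big]\le C\Theta_j .
\end{equation}

{\it Step 3: proof of {\rm(\ref{eq:steep})}.} Let $\chi=(1/3-\rho_j)^+$. Wherever $\chi>0$ we have $v_j\le u_j/2$. The triangle inequality and (\ref{eq:energy}) give
\[
\|\chi\|_{L^2(u_j)}\le\|\chi\|_{L^2(v_j)}+\sqrt{C\Theta_j}\le2^{-1/2}\|\chi\|_{L^2(u_j)}+\sqrt{C\Theta_j}.
\]
Hence $\|\chi\|^2_{L^2(u_j)}\lesssim\Theta_j$. On $B_j$ we have $\chi\ge2/15$, so $u_j(B_j)\lesssim\Theta_j$. Summing over $j$ proves (\ref{eq:steep}).

{\it Step 4: the overshoot.} Put $\gamma'=\gamma/(4C_2)$, and let $c'\le1/2$ be the constant of part (i) for $\gamma'$. Let $j\ge0$ range over the indices with $(j+1)g<H$, and write $I_j=[(j+1)g,(j+2)g]$. Let $\pi_j(z)$ be the probability that the chain started from $z$ at step $jg$ is positive somewhere in $I_j$. Define
\[
E_j=\Big\{\nu>jg,\ \max_{i\in I_j}x_i>c'\sqrt g\Big\}.
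\]
Write $u_j(\pi_j)$ for the integral of $\pi_j$ against $u_j$. The hypothesis gives $\sum_ju_j(\pi_j)\ge\gamma$.

By part (i), $u_j(\{\pi_j\ge\gamma'\})\le\PP[E_j]/c'$. Split the state space into the complement of $B_j$, the set $B_j\cap\{\pi_j<\gamma'\}$, and the rest. This gives
\[
u_j(\pi_j)\le4v_j(\pi_j)+\gamma'u_j(B_j)+\PP[E_j]/c' .
\]
The quantity $v_j(\pi_j)$ is the probability that $\nu>jg$ and $y_i>0$ for some $i\in I_j$. On that event $x_i>a_*$, so either $E_j$ occurs, or $a_*<a/2$ and $x$ is positive somewhere in $I_j$. Since $a_*$ is independent of $x$,
\[
v_j(\pi_j)\le\PP[E_j]+u_j(\pi_j)/8 .
\]
Combine the last two displays, sum over $j$, and use (\ref{eq:steep}). We obtain
\[
\gamma/2\le(4+1/c')\sum_j\PP[E_j]+\gamma/4 .
\]
On $E_j$ we have $jg<\nu\le(j+2)g$, so no outcome lies in more than two of these events. Their union therefore has probability at least $\gamma/(8(4+1/c'))$. Finally, on $E_j$ every $i\in I_j$ satisfies $i<\nu+2g$ and $i\le H+g$.
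\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Fix a policy for the {\bf POP}-system and a period $t_0\ge\ell$. It suffices to show that the expected loss in periods $t_0,\dots,t_0+3w$ is at least $cw$ times the stated minimum.

Split every period into $k$ steps, each with one demand distributed as $\delta$. The abandonments left over from the previous period take place in the first step, and the delivery in the last. Number the steps so that step $kt$ is the end of period $t_0+t$. A delivery at step $i$ depends only on the randomization and on stock levels at period ends up to step $i-k\ell$. Put $g=\lfloor k\ell/2\rfloor$, so that $2g\vee1\le k\ell$ and $g\le kw/4$. The stretches of time used below contain at most $2w$ rounds of abandonment, and $2w\eps\le1/16$. So they can be embedded in blind chains.

Call the window {\it costly} if the net inventory exceeds $c_4\sqrt g$ at some step in $[0,kw+g]$. Here $c_4$ is the smallest of the constants from Proposition~\ref{prop:over} used below. Stock cannot rise between period ends. So in a costly window, $X_t\ge x:=c\sqrt{k\ell}$ for some $t\in[t_0,t_0+2w]$. Condition on the first such $t$. By Lemma~\ref{lem:path}(i) and Jensen's inequality, the expected holding cost in periods $t,\dots,t+\ell$ is at least $h\sum_{i=0}^{\ell}(x-id)^+$. Therefore
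\begin{equation}\label{eq:costly}
\E[\text{loss in the window}]\gtrsim h\big(\ell+\sqrt{k\ell}\big)\,\PP[\text{the window is costly}].
\end{equation}
This also holds conditionally on the history $\mathcal F$ up to step $0$, in which we include the randomization. Let $\nu$ be the first step $i\ge0$ with positive net inventory.

Suppose first that $\PP[\nu\le g]\ge1/16$. Given the history up to step $-g$, all deliveries up to step $g$ are fixed, so the system is a blind chain on $[-g,g]$. With probability at least $1/32$, the conditional probability of $\{\nu\le g\}$ is at least $1/32$. By Proposition~\ref{prop:over}(i), the window is costly with probability at least $c$, and (\ref{eq:costly}) finishes the proof.

Otherwise $\PP[\nu\le g\mid\mathcal F]\le1/8$ with probability at least $1/2$. Condition on such an $\mathcal F$. Consider the deliveries that the policy would make if it saw no stock after period $t_0$. They are deterministic. Let $(x_i)$ be the blind chain driven by these deliveries and by the actual demands and coins. It agrees with the actual system at all steps $i<\nu+k\ell$. In particular, the event in Proposition~\ref{prop:over}(ii), with $H=kw$, makes the window costly. Put $R=\alpha\eta kw/8$. One of three cases holds.

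{\it Case 1: $\PP[\nu\le kw]\ge1/4$.} Then $\PP[g<\nu\le kw]\ge1/8$. By Proposition~\ref{prop:over}(ii), the window is costly with probability at least $c$.

{\it Case 2: $\PP[\nu\le kw]<1/4$, and $\PP[x_{kt}\le-R]\ge1/2$ for all integers $t\in[w/2,w]$.} Then $\PP[X_{t_0+t}\le-R]\ge1/4$ for these $t$. The expected loss in the window is at least $bRw/8$.

{\it Case 3: $\PP[x_{kt}>-R]>1/2$ for some integer $t\in[w/2,w]$.} Erase the demands of steps $g+1,\dots,kt$ at rate $\eta$, and keep the deliveries unchanged. The result is a blind chain with parameter $\alpha/2$. At least $kw/4$ steps are affected, so the number of persistent erased customers has mean at least $15R/8$. If $C_0$ is large, this number is at least $R$ with probability at least $3/4$. By the coupling in the previous proof, the erased chain is then positive at step $kt$ with probability at least $1/4$.

The first $g$ steps are unchanged, so $\PP'[g<\nu\le kw]\ge1/8$. The event in Proposition~\ref{prop:over}(ii) therefore has $\PP'$-probability at least $c$. By Lemma~\ref{lem:dem}(ii), the window is costly with probability at least $ce^{-2\eta^2kw/\alpha}$.

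Together with (\ref{eq:costly}), the three cases prove the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
If $\ell>e^{-24}m$, then Theorem~\ref{thm:main} and (\ref{eq:JN}) give $\DP\le\DH\lesssim\cN$. So let $\ell\le e^{-24}m$, in which case $n=\ell$.

Use the rule (\ref{eq:probe}) with $\mu=d+k/A$, but raise $\Gamma$ by $(Z_t+A)^+$ at every probe time. This is possible because $Z_t$ is known in the {\bf P}-system. Now $Z'_{j\ell}\le-A$ for all $j$. The derivations of (\ref{eq:XZ}), (\ref{eq:Y}), (\ref{eq:late}) and (\ref{eq:hold}) remain valid for every $A\ge1$, and so does the bound $\E X_t^-\lesssim A$ obtained from Kingman's inequality. Both $Z_{j\ell}$ and $\widehat X_t$ are now at most $W_{2\ell}-A$.

We choose $A$ and $\theta\ge1/\sqrt{k\ell}$ so that
\begin{equation}\label{eq:fulltail}
\PP[W_{2\ell}-A\ge x]\lesssim e^{-\Lambda-\theta x}.
\end{equation}
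If $\Lambda\le k\ell$, take $\theta=\sqrt{\Lambda/(k\ell)}\le1$ and $A=\lceil C\sqrt{k\ell\Lambda}\rceil$. Then (\ref{eq:mgf}) gives $2\ell\psi(\theta)\le2+\Lambda/\alpha+\theta A/2$. If $\Lambda>k\ell$, take $\theta=\ln(m/\ell)\ge24$ and $A=\lceil C(k\ell+\Lambda/\theta)\rceil$. Then $D_t\ge0$ gives $2\ell\psi(\theta)\le2\ell\mu\theta+6A\le\theta A/2$. In both cases (\ref{eq:max}) yields (\ref{eq:fulltail}) for large $C$.

By (\ref{eq:hold}), $h\av{X^+}\lesssim he^{-\Lambda}\sqrt{k\ell}\lesssim bA$. Hence $\DP\lesssim bA$, and (\ref{eq:Nform}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
Put $\sigma=s+q$ and $\Delta=\Delta^{(s,q)}$. By induction, $X_t^++S_{[t+1,t+\ell]}\le\sigma$ for all $t\ge0$, and $S_{[t+1,t+\ell]}=\sigma$ whenever $X_t\le0$.

Suppose $\sigma>2\ell d$. If $\av{\mathbb{I}_{\{X>0\}}}<1/2$, the long-run delivery rate exceeds $d$, so $\E X_t^+$ grows linearly and $\Delta=\infty$. Otherwise $\Delta\ge h/2$.

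Suppose $\sigma\le2\ell d$. Let $j=\lceil m\rceil$ and $w=j\ell$. By (\ref{eq:dyn}),
\[
\big|j\sigma-D_{[t+1,t+w]}\big|\le|X_t|+|X_{t+w}|+L_{[t,t+w-1]}+\sigma\sum_{i=0}^{j-1}X^+_{t+i\ell}.
\]
The left side has mean at least $\NV_w(1,1)\gtrsim\sqrt m$, by Proposition~\ref{prop:nv}. Average over $t$, and use $\av{X^+}\le\Delta/h$, $\av{X^-}\le m\Delta/r$ and $\av{L}\le\Delta/r$. The right side then has average $O(m\Delta)$, with a constant that depends only on $d,h,r$ and $\tau$. Hence $\Delta\ge c'/\sqrt m$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCS} X. Bai, X. Chen, A. L. Stolyar. Average cost optimality in partially observable lost-sales inventory systems. {\it Operations Research} 71, 2023.

\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. {\it Annals of Probability} 43, 2015.

\bibitem{BCMSS} A. Bensoussan, M. \c{C}akany{\i}ld{\i}r{\i}m, J. A. Minj\'arez-Sosa, S. P. Sethi, R. Shi. Partially observed inventory systems: The case of rain checks. {\it SIAM Journal on Control and Optimization} 47, 2008.

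\bibitem{BGC} J. Bu, X. Gong, X. Chao. Asymptotic scaling of optimal cost and asymptotic optimality of base-stock policy in several multidimensional inventory systems. {\it Operations Research} 72, 2024.

\bibitem{GKLSS} D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, M. S. Squillante. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. {\it Mathematics of Operations Research} 41, 2016.

\bibitem{Hu} M. Hu. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576, 2026.

\bibitem{HJMR} W. T. Huh, G. Janakiraman, J. A. Muckstadt, P. Rusmevichientong. Asymptotic optimality of order-up-to policies in lost sales inventory systems. {\it Management Science} 55, 2009.

\bibitem{JSS} G. Janakiraman, S. Seshadri, J. G. Shanthikumar. A comparison of the optimal costs of two canonical inventory systems. {\it Operations Research} 55, 2007.

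\bibitem{KG} J. Keilson, H. Gerber. Some results for discrete unimodality. {\it Journal of the American Statistical Association} 66, 1971.

\bibitem{King} J. F. C. Kingman. Some inequalities for the queue GI/G/1. {\it Biometrika} 49, 1962.

\bibitem{LP} M. A. Lariviere, E. L. Porteus. Stalking information: Bayesian inventory management with unobserved lost sales. {\it Management Science} 45, 1999.

\bibitem{LJN} R. Levi, G. Janakiraman, M. Nagarajan. A 2-approximation algorithm for stochastic inventory control models with lost sales. {\it Mathematics of Operations Research} 33, 2008.

\bibitem{LWZ} A. E. B. Lim, Z.-X. Wei, H. Zhang. Partial backorder inventory system: Asymptotic optimality and demand learning. arXiv:2404.00046, 2024.

\bibitem{Lind} T. Lindvall. {\it Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{MO} M. H. Miller, D. Orr. A model of the demand for money by firms. {\it Quarterly Journal of Economics} 80, 1966.

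\bibitem{TX} W. Tong, Y. Xu. Improved asymptotic approximation guarantees for continuous-review lost-sales and dual-sourcing inventory models. arXiv:2611.24889, 2026.

\bibitem{Xin} L. Xin. 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models. {\it Operations Research} 70, 2022.

\bibitem{XG} L. Xin, D. A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. {\it Operations Research} 64, 2016.

\end{thebibliography}

\end{document}
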